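\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}{\operatorname{av}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\one}{\mathbf 1}
\newcommand{\PP}{\mathsf P}
\newcommand{\bh}{\mathbf h}
\newcommand{\bg}{\mathbf g}
\newcommand{\bz}{\mathbf z}
\newcommand{\bi}{\boldsymbol\iota}
\date{}

\begin{document}

\begin{flushleft}
{\Large\textbf{Diffusive memory in a chaotic balanced network with mirrored wiring}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

Can a network in the chaotic balanced state hold a continuous value, and how does its irregular activity degrade that value? We address both questions rigorously for binary neurons. We first examine the mean-field equations of the model of Shaham and Burak. As the in-degree $K$ grows, only finitely many points of any compact part of its line of balanced states remain steady, however the couplings are tuned. We then construct a network that does keep a continuum. Its threshold neurons obey Dale's law and come in $N$ groups of four that share their random input. They are coupled by exactly tuned all-to-all feedback, and by mirrored excitatory and inhibitory synapses on a fixed random graph, with $K$ between a power of $N$ and $N/2$. With the usual scaling of the synapses, the network retains any activity level in $(0,1)$ for a time $K^{1-\epsilon}$. With stronger all-to-all feedback, the activity converges on the time scale $N$ to a driftless diffusion with an explicit coefficient, for as long as it stays away from $0$ and $1$. In that regime, flipping one neuron while keeping the graph and all update times produces an independent copy of the diffusion. Single neurons remain irregular and asymptotically independent.

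\section*{Introduction}

In the balanced state, large excitatory and inhibitory inputs cancel, and deterministic neurons fire irregularly in response to the fluctuations that remain \cite{vvs96,vvs98}. In a continuous attractor network, a remembered value is a position on a manifold of steady states, and noise moves it along the manifold. For $N$ intrinsically noisy neurons this motion is diffusive, with a coefficient of order $1/N$ \cite{bf}.

Shaham and Burak \cite{sb} brought these ideas together. They asked whether a network can have a continuum of balanced states, and whether chaos then acts on the memory as intrinsic noise would. They coupled two balanced networks by mutual inhibition, and observed that the leading-order balance equations have a line of solutions. Their simulations showed diffusion along this line with a coefficient proportional to $1/N$, which they related to numerically measured correlation functions. They also found that runs differing by one neuron per population spread apart like independent realizations of a noise.

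Here we show that the line itself does not survive the limit of large connectivity. A solvability condition at the next order removes all but isolated points. The obstruction is general, and it suggests a remedy, namely populations with identical activity. We use this remedy to build a network for which the picture proposed in \cite{sb} can be proved. The network has shared inputs, mirrored synapses and tuned all-to-all feedback. When this feedback is strong enough, we obtain a continuum of asynchronous states, diffusion on the time scale $N$, and independence after a single flip.

\subsubsection*{Long-time results for large networks}

Diffusion along a manifold of steady states on the time scale $N$ has been proved for mean-field rotators \cite{bgp} and for Hawkes neurons on a ring \cite{an}. Disorder in the rotators' frequencies produces motion already at times $\sqrt N$ \cite{lp}. In these models the units are intrinsically noisy, and the interaction passes through a few population averages. The kinetic limit of balanced networks has been derived for noisy all-to-all coupled units on bounded time intervals \cite{mv}. The classical theory of strong random couplings also concerns bounded intervals \cite{bag}. We know of no earlier diffusion limit in which the input fluctuations are generated by threshold neurons through a fixed random graph. The difficulty is that by time $N$ each synapse has been used about $N$ times, so the graph cannot be treated as fresh randomness.

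Several ingredients of the construction are known. Memory through balanced pathways with different time constants is the derivative feedback of Lim and Goldman \cite{lg}. Excitatory and inhibitory cells with the same inputs appear in balanced amplification \cite{mm}. That equally driven excitation and inhibition leave a martingale-driven input was used for all-to-all Hawkes networks in \cite{prs}. Strong all-to-all feedback on top of weaker disorder is the tight balance of \cite{bmd,ktg}, and Ref.~\cite{sb} already suggested that such structure might improve memory. Our main technical step is to show that mirrored wiring makes the distribution of inputs across neurons Gaussian to accuracy $K^{-1/2}$, up to logarithms. This holds for polynomially long times, on every graph that satisfies a spectral bound.

\section*{Results}

\subsection*{A line of balanced states need not be steady}

Let $\Phi$ be the standard normal distribution function. The mean-field equations of $n$ randomly connected populations of binary neurons \cite{vvs98,sb} have the form
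\begin{equation}\label{mf}
\tau_a\dot m_a=-m_a+\Phi\big(u_a/\sqrt{\alpha_a}\big),\qquad u=W_Km+e_K .
\end{equation}
Here $m_a$ is the activity of population $a$, and $u_a$ and $\alpha_a$ are the mean and variance of its input. Usually $W_K$ and $e_K$ are of order $\sqrt K$. We allow them to depend on $K$ arbitrarily, so that every tuning is covered. The $\tau_a$ are fixed. The variances are affine in $m$, and converge as $K\to\infty$ to affine functions that are positive on $(0,1)^n$.

Call $m^*\in(0,1)^n$ \emph{steady} if there are $u^*\in\mathbb R^n$ and solutions of Eq.~\ref{mf} such that $(m(t),u(t))\to(m^*,u^*)$ as $K\to\infty$, uniformly for $0\le t\le1$. This asks only that the activities and mean inputs persist for one unit of time.

\begin{theorem}\label{nogo}
Suppose that a straight line $x\mapsto m(x)$ contains infinitely many steady points in a compact subset of $(0,1)^n$. Then there are unit vectors $\ell_K$ with $\ell_K^{\mathsf T}W_K$ bounded. Let $\ell$ be any limit point of such vectors. If $\ell_a\neq0$ and $m_a(x)$ is not constant, then population $a$ has a twin: for some $b\ne a$, either $m_b(x)\equiv m_a(x)$ or $m_b(x)\equiv1-m_a(x)$.
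\end{theorem}

In the model of \cite{sb} the thresholds are bounded, and the couplings tend to values with $\tilde J=J_E-J_I>0$ and $J_I>1$. Every steady point then lies on the line
\[
m(x)=\big(x,\ x/J_I,\ \bar x-x,\ (\bar x-x)/J_I\big),\qquad \bar x=J_IE_0/(J_E-J_I)\in(0,1).
\]
The vector $\ell$ must be a left null vector of $\lim W_K/\sqrt K$, so $\ell\propto(1,-1,-1,1)$. The first population has no twin. Hence \emph{each compact subset of $(0,1)^4$ contains only finitely many steady points}. This does not contradict the slow dynamics simulated in \cite{sb} at $K\approx10^3$. It shows that increasing $K$ does not turn those dynamics into a continuum of steady states.

\subsection*{A network with mirrored wiring}

There are $N$ sites. Each contains four binary neurons $\sigma_i^a\in\{0,1\}$: an excitatory neuron $E$, an inhibitory neuron $I$, a fast inhibitory neuron $F$, and an auxiliary excitatory neuron $P$. We write $m_a$ for the mean activity of type $a$. As in \cite{vvs98,sb}, the neurons are updated at independent Poisson times. The rates are $\lambda_E=\lambda_I=\lambda_P=1$ and $\lambda_F=\kappa>1$.

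Let $A$ be an $N\times N$ matrix of zeros and ones, and let $G$ be the gain of the all-to-all feedback. Put
\[
p=K/N,\qquad w=[K(1-p)]^{-1/2},\qquad J_{ij}=w(A_{ij}-p),\qquad\gamma=G/N .
\]
Define the random inputs $h_i$ and two common inputs by
\begin{equation}\label{model}
z=\sigma^E-\sigma^I,\qquad h=Jz,\qquad V=G(2m_E-m_I-m_F),\qquad U=V+G(m_P-\tfrac12).
\end{equation}
When updated, an $E$, $I$ or $F$ neuron at site $i$ takes the value $\Theta_i=\one\{h_i+U>0\}$. A $P$ neuron takes the value $\Theta_i^P=\one\{h_i+V>0\}$. No other noise is present.

We assume throughout, for fixed $\eta>0$ and $C_0$, that
\begin{equation}\label{hyp}
N^\eta\le K\le N/2,\qquad wK\le G\le N^{1-\eta},\qquad\|J\|\le C_0 .
\end{equation}
The results hold for every deterministic sequence of matrices satisfying this operator norm bound. If the $A_{ij}$ are independent Bernoulli($p$) variables, it holds for a suitable $C_0$ with probability tending to one (\cite[Theorem 5.2]{lr}, applied to the associated bipartite graph).

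The synapses from the $E$, $I$, $F$ and $P$ neurons of site $j$ onto site $i$ have strengths
\[
wA_{ij}+(2G-wK)/N,\qquad -wA_{ij}-(G-wK)/N,\qquad-\gamma,\qquad\gamma,
\]
except that $P$ does not project to $P$. Thus Dale's law holds. The choice $G=wK$ gives the scaling of \cite{sb}, with sparse synapses of order $1/\sqrt K$ and all-to-all synapses of order $\sqrt K/N$. We call the balance \emph{tight} if
\begin{equation}\label{tight}
\gamma\ge N^\eta w ,
\end{equation}
for example if $K=N^{1/2}$ and $G=N^{7/8}$. The all-to-all synapses are then stronger than the sparse ones, but the sparse ones still dominate the input fluctuations.

To store $x_0\in(0,1)$, we switch on independent uniformly random sets of $\lfloor Nx_0\rfloor$ neurons of types $E,I,F$, and of $\lfloor N/2\rfloor$ neurons of type $P$. Fix an open interval $\mathcal I\ni x_0$ with closure in $(0,1)$. Let $T$ be the first time that $m_E$ leaves $\mathcal I$, or $N^2$ if that is smaller.

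\subsection*{Diffusion of the stored value}

The populations $E,I,F$ are twins. Their common drive cancels in the combination
\begin{equation}\label{X}
X=\frac{\kappa(2m_E-m_I)-m_F}{\kappa-1},\qquad\text{so that}\qquad dX=-\frac{\kappa V}{(\kappa-1)G}\,dt+dM ,
\end{equation}
where $M$ is a martingale. The population $P$ forces the time average of $V$ to be very small, which removes most of the remaining drift. To describe $M$, define
\begin{equation}\label{D}
d_\lambda(x)=\frac1\pi\int_0^1\frac{r^\lambda}{\sqrt{1-r^2}}\exp\Big(-\frac{\Phi^{-1}(x)^2}{1+r}\Big)dr,
\qquad
D(x)=\frac{5\kappa^2d_1(x)+\kappa\, d_\kappa(x)}{2(\kappa-1)^2}.
\end{equation}
The notation $\Ot(\cdot)$ means a bound up to a fixed power of $\log N$. It holds uniformly over the stated times, outside an event whose probability decays faster than every power of $N$.

\begin{theorem}\label{diff}
Assume Eq.~\ref{hyp}.

(i) For $0\le t\le T$,
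\[
m_E(t)=x_0+M(t)+\Ot\Big(w+t\,\frac{w+\gamma^{3/2}}G\Big).
\]
The predictable quadratic variation of $M$ grows at rate $O(1/N)$. This rate equals $[2D(m_E(t))+o(1)]/N$, uniformly for $\log N\le t\le T$ in probability. In particular, if $G=wK$ and $\epsilon>0$, then $\sup_{t\le K^{1-\epsilon}}|m_E(t)-x_0|\to0$ in probability.

(ii) If the balance is tight, then $t\mapsto m_E(Nt\wedge T)$ converges in law to the solution of
\begin{equation}\label{sde}
dx_t=\sqrt{2D(x_t)}\,d\beta_t ,
\end{equation}
started at $x_0$ and stopped on leaving $\mathcal I$. Here $\beta$ is a standard Brownian motion.
\end{theorem}

Under tight balance, therefore, every activity level is retained for times $o(N)$ and is degraded at times of order $N$. The limit does not depend on $K$, $G$ or the graph. For example, $D(\frac12)=10/\pi+1/4$ when $\kappa=2$.

\subsection*{Activity of single neurons}

\begin{theorem}\label{single}
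Assume Eq.~\ref{hyp}. Fix $k$, take deterministic times $t=t_N\ge\log N$, and choose $k$ sites uniformly at random. On the event $t<T$, put $x=m_E(t)$. Given the history of the network up to $t$, the law of the $k$ processes $(h_i,\sigma_i^E)(t+\cdot)$ approaches, weakly and in probability, that of $k$ independent copies of the following stationary process. The input $h$ is a centered Ornstein--Uhlenbeck process with covariance $d_1(x)e^{-|s|}$. The neuron samples $\one\{h+\sqrt{d_1(x)}\,\Phi^{-1}(x)>0\}$ at independent Poisson times of rate one.
\end{theorem}

Thus excitation and inhibition of order $G$ cancel to order one along the whole continuum. Firing is driven by fluctuations that are asymptotically independent between sites.

\subsection*{Sensitivity to a single neuron}

\begin{theorem}\label{chaos}
Assume Eqs.~\ref{hyp} and \ref{tight}. At time $\log N$, make a copy of the network and flip any one of its neurons. Run both copies with the same graph and the same update times. Then $(m_E(Nt),\tilde m_E(Nt))$, stopped when either coordinate leaves $\mathcal I$, converges in law to a pair of independent solutions of Eq.~\ref{sde}, started at $x_0$ and stopped in the same way.
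\end{theorem}

For the present network, this proves the behavior observed numerically in Fig.~8 of \cite{sb}.

\section*{Discussion}

We have shown that a chaotic balanced network with mirrored wiring and tight feedback stores a continuous value for a time of order $N$, and loses it by pure diffusion. The only dynamical randomness is the update schedule. By Theorem~\ref{chaos}, fixing that schedule does not make the error reproducible, since one flipped neuron makes it asymptotically independent.

\subsubsection*{Chaotic and intrinsic noise}

Count a transition from $0$ to $1$ as a spike. By Lemma~\ref{variance} below, the slow neurons $E,I$ spike at rate $r_E=d_1/2$, and the fast neurons at rate $r_F=\kappa d_\kappa/2$. Hence
\[
D=\frac{5\kappa^2r_E+r_F}{(\kappa-1)^2}.
\]
Each transition therefore contributes to the diffusion as an independent random event would. The network dynamics determine how many transitions there are. A neuron that draws its state afresh at each update, with mean $x$, changes it with probability $2x(1-x)=d_0(x)$. This exceeds $d_\lambda(x)$ for every $\lambda>0$. At $x=\frac12$ the ratio $d_1/d_0$ is $2/\pi$.

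\subsubsection*{Limits of the result}

The proofs use three exact structures: shared inputs within a site, mirrored sparse outputs of $E$ and $I$, and the tuned coefficients in Eq.~\ref{model}. We do not treat independently drawn synapses. For those we expect an additional frozen drift, by analogy with \cite{lp}. At the scaling $G=wK$ we prove retention for times $K^{1-\epsilon}$ and identify the martingale part of the motion. We do not prove the limit at time $N$, or sensitivity to one flip, at that scaling. Finally, Theorem~\ref{nogo} gives a necessary condition only, and concerns the mean-field equations.

\section*{Methods}

\subsection*{Proof: a line of steady states requires twins}

Integrating Eq.~\ref{mf} over $[0,1]$ and letting $K\to\infty$ gives $u_a^*=\sqrt{\alpha_a(m^*)}\,\Phi^{-1}(m_a^*)$ at each steady point. Two distinct steady points yield vectors that stay away from zero and have bounded images under $W_K$. The least singular value of $W_K$ is therefore bounded, and the $\ell_K$ exist.

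Along a subsequence, $\ell_K\to\ell$ and $\ell_K^{\mathsf T}W_K\to b^{\mathsf T}$. Then $\ell\cdot u^*-b\cdot m^*=\lim\ell_K\cdot e_K$ is the same at all steady points. By analyticity,
\[
\sum_a\ell_a\sqrt{\alpha_a(m(x))}\;\Phi^{-1}(m_a(x))
\]
is affine in $x$ on the whole segment inside $(0,1)^n$. Group twins together, using $\Phi^{-1}(1-m)=-\Phi^{-1}(m)$, and move the constant populations to the right. This gives
\begin{equation}\label{rel}
\sum_kR_k(x)\,\Phi^{-1}(\mu_k(x))=R_0(x).
\end{equation}
The functions $R_k$ are algebraic. The $\mu_k$ are affine and nonconstant, and $\mu_k\notin\{\mu_l,1-\mu_l\}$ for $k\ne l$. Discard terms with $R_k\equiv0$. If Theorem~\ref{nogo} fails, at least one term remains.

Let $x_1$ be an endpoint of the maximal interval on which all remaining $\mu_k$ lie in $(0,1)$. The functions $\Phi^{-1}\circ\mu_k$ are holomorphic near this open interval. We can thus continue Eq.~\ref{rel} towards $x_1$, passing around the finitely many singularities of the $R_k$. Put $y=|x-x_1|$. After replacing some $\mu_k$ by $1-\mu_k$, those that reach the boundary at $x_1$ have the form $e^{s_k}y$, with distinct real $s_k$. Keeping only these terms on the left, we find that
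\[
\sum_kR_k\,\Psi\big(\log(1/y)-s_k\big),\qquad\text{where }\Psi(s)=-\Phi^{-1}(e^{-s}),
\]
equals a convergent Puiseux series in $y$.

We have $\Psi(s)\sim\sqrt{2s}$ and $\Psi'=H(\Psi)$, where $H(u)=\int_0^\infty e^{-ur-r^2/2}dr$. As $u\to\infty$, each derivative of $H$ is asymptotic to the corresponding derivative of $1/u$. It follows that $\Psi^{(j)}(s)\sim c_js^{1/2-j}$ with $c_j\ne0$.

Let $y^q$ be the lowest power occurring in the $R_k$ of the last sum, and let $a_k$ be its coefficients. By the Vandermonde determinant, there is a least $j\ge0$ with $\sum_ka_ks_k^j\neq0$. Taylor's formula shows that the sum is asymptotic to a nonzero multiple of $y^q(\log(1/y))^{1/2-j}$. No Puiseux series has this behavior. This proves Theorem~\ref{nogo}. \qed

\subsection*{Conventions and exact identities}

Write $L=\log N$, and $\av$ for an average over sites. Positive constants $c,C$ may change from line to line. We follow two copies at once, with a tilde for the second and boldface for pairs. For Theorems~\ref{diff} and \ref{single} the flip is omitted. When present, it changes each quantity by no more than an ordinary update can, and is absorbed in the error terms. Note that $1/G\le w$ and $N^{-1/2}\le w$.

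We use the following form of Freedman's inequality \cite{fr,vdg}. If a martingale starts at zero, has jumps at most $b$, and has predictable quadratic variation at most $v$, then
\begin{equation}\label{freed}
\mathbb P(\sup|M|\ge u)\le2\exp\big(-u^2/[2(v+bu)]\big).
\end{equation}
With a union bound, this shows that the martingale part of a population average has increments $\Ot(\sqrt{|t-s|/N}+1/N)$ over any polynomial range of times.

Extend the dynamics to $t<0$ by letting each update draw an independent Bernoulli variable, the same in both copies. Its mean is $x_0$ for $E,I,F$ and $\frac12$ for $P$. Our initial state results from conditioning on the four population counts at time zero. This event has probability at least $cN^{-2}$, so $\Ot$ estimates obtained without conditioning remain valid.

Let $r_j^v\le2$ be the rate at which $\bz_j=(z_j,\tilde z_j)$ jumps by $v\in\{0,\pm1\}^2\setminus\{0\}$. The analysis rests on two identities:
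\begin{equation}\label{ident}
\sum_vr_j^v\,v=-\bz_j,\qquad J_{ij}^2=\frac1N+(1-2p)\,wJ_{ij}.
\end{equation}
The first holds because $(\Theta_j-\sigma_j^E)-(\Theta_j-\sigma_j^I)=-z_j$. It shows that $h_i$ has drift exactly $-h_i$. The second holds because $A_{ij}\in\{0,1\}$. Define
\[
\nu_v=\av r^v,\qquad\nu=\sum_v\nu_v\,vv^{\mathsf T},\qquad\Gamma(t)=\int_{-\infty}^te^{-2(t-s)}\nu(s)\,ds,\qquad\alpha=\Gamma_{11},\quad\tilde\alpha=\Gamma_{22}.
\]
The drift of $\av\bz\bz^{\mathsf T}$ is $\nu-2\av\bz\bz^{\mathsf T}$. Also, if $z_j\ne0$ then $z_j$ jumps at rate one. Hence
\begin{equation}\label{emp}
\av\bz\bz^{\mathsf T}=\Gamma+\Ot(N^{-1/2}),\qquad\nu_{11}\ge\av z^2,\qquad\nu_{22}\ge\av\tilde z^2 .
\end{equation}

Let $\psi_x(s)$ be the probability that two standard normal variables with correlation $e^{-s}$ lie on opposite sides of $-\Phi^{-1}(x)$. Differentiation with respect to the correlation gives
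\[
\psi_x(s)=\frac1\pi\int_{e^{-s}}^1\frac{e^{-\Phi^{-1}(x)^2/(1+r)}}{\sqrt{1-r^2}}\,dr,\qquad d_\lambda(x)=\int_0^\infty\lambda e^{-\lambda s}\psi_x(s)\,ds .
\]
The function $\psi_x$ increases strictly from $0$ to $2x(1-x)$. Fix a compact interval $\mathcal I'\subset(0,1)$ whose interior contains the closure of $\mathcal I$, and set
\[
c_1=\min_{x\in\mathcal I'}\int_0^\infty e^{-s}\psi_x(s/3)\,ds .
\]
Let $T_*$ be the first nonnegative time at which, in either copy, $X\notin\mathcal I'$ or $\av z^2<c_1/2$. We cap it at $N^3$. For $t<0$ we have $\nu_{ll}\ge2\min(x_0,1-x_0)$. Thus $\nu_{ll}$ and $\Gamma_{ll}$ lie between $c$ and $C$ at all times before $T_*$.

\subsection*{Gaussian inputs over long times}

Given the realized paths $\nu$, $U$ and $\tilde U$, introduce an auxiliary centered Gaussian process $\bg=(g,\tilde g)$ with law $\PP$. It has drift $-\bg$ and diffusion matrix $\nu(t)$, and
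\[
\operatorname{Cov}(\bg(t),\bg(s))=e^{s-t}\Gamma(s)\qquad(s\le t).
\]
For $s\ge0$ put $\theta(s)=\one\{g(s)+U(s)>0\}$, and define $\tilde\theta$ likewise. For $s<0$ let $\theta(s)=\tilde\theta(s)$ be an independent Bernoulli($x_0$) variable. Let $S_a$ be an independent exponential variable of rate $\lambda_a$.

\begin{lemma}\label{gauss}
Uniformly over $0\le t<T_*$, quadrants $Q=(y_1,\infty)\times(y_2,\infty)$ with $y_l\ge-\infty$, types $a\in\{E,I,F\}$ and $\bi\in\{0,1\}^2$,
\begin{align}
\av\one\{\bh_i(t)\in Q\}&=\PP(\bg(t)\in Q)+\Ot(w),\label{ga}\\
\av\one\{\bh_i(t)\in Q,\ \boldsymbol\sigma_i^a(t)=\bi\}&=\PP\big(\bg(t)\in Q,\ \boldsymbol\theta(t-S_a)=\bi\big)+\Ot(w).\label{gb}
\end{align}
\end{lemma}

\begin{proof}
Let $\Delta(t)$ be the supremum over $Q$ of the error in Eq.~\ref{ga}, for negative times as well. We show that a bound on $\Delta$ improves itself, in the spirit of Bolthausen's argument for martingales \cite{bo}.

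\emph{Test functions.} Fix $\varepsilon\in[wL^4,1]$ and put $\varrho=\varepsilon/L$. Fix also deterministic $t$, $Q$ and a matrix $0\preceq\Gamma_0\preceq5I$. For $t-L^2\le s\le t$ put
\[
\omega=e^{s-t},\qquad\Sigma=\Gamma_0-\omega^2\Gamma(s),\qquad f_s(\bh)=\PP(\omega\bh+Z\in Q),\quad Z\sim\mathcal N(0,\Sigma).
\]
Then $\dot\Sigma=-\omega^2\nu\preceq0$. We stop at $T_*$, or when $\Delta(s)>\varepsilon$, or when $\Sigma\succeq\varrho^2I$ fails. Define
\[
q_v=\omega^2v^{\mathsf T}\Sigma^{-1}v,\qquad
b_i=\sum_{l=1}^2\frac{\omega}{\sqrt{\Sigma_{ll}}}\,e^{-c(\omega h_{i,l}-y_l)^2/\Sigma_{ll}},\qquad
\Lambda=\sum_v\nu_vq_v+\sum_{l=1}^2\frac{\omega^2}{\Sigma_{ll}} .
\]
For small enough $c$, the directional derivatives satisfy
\begin{equation}\label{der}
|\partial_v^kf_s(\bh_i+uv)|\le Cq_v^{(k-1)/2}\,b_i\qquad(k=1,2,3,\ |u|\le w).
\end{equation}
To see this, split $Z$ into two independent halves of covariance $\Sigma/2$. One derivative of the indicator smoothed by the first half is bounded by $\omega$ times the sum of the two marginal densities of that half. Put the other $k-1$ derivatives on the density of the second half, and apply Cauchy--Schwarz. The shift by $uv$ is harmless because $w\le\varrho$.

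We need four further bounds:
\begin{equation}\label{four}
w^2q_v\le C,\qquad\max_ib_i\le C\sqrt\Lambda,\qquad\av b\le CL,\qquad\int\Lambda\,ds\le CL .
\end{equation}
The first two are immediate. For the third, each term of $b_i$ is a function of one coordinate, with integral $O(1)$ and total variation at most $2/\varrho$. Its Gaussian mean is $O(1)$, and its empirical mean differs from this by at most $2\varepsilon/\varrho=2L$. The fourth follows from
\[
\sum_v\nu_vq_v=-\frac d{ds}\log\det\Sigma,\qquad\frac{\omega^2}{\Sigma_{ll}}\le-C\frac d{ds}\log\Sigma_{ll}.
\]

\emph{Drift.} Consider $Y_s=\av[\mu_i(s)f_s(\bh_i(s))]$, where either $\mu_i=1$ or $\mu_i=e^{\lambda_a(s-t)}\one\{\boldsymbol\sigma_i^a=\bi\}$. A jump of $\bz_j$ by $v$ moves $\bh_i$ by $J_{ij}v$, and $|J_{ij}|\le w$. By Eq.~\ref{ident},
\[
\sum_{j,v}r_j^vJ_{ij}v=-\bh_i,\qquad\sum_jr_j^vJ_{ij}^2=\nu_v+(1-2p)w(Jr^v)_i .
\]
Expand the generator to second order. The leading terms cancel against
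$\partial_sf_s=\bh\cdot\nabla f_s-\frac12\sum_v\nu_v\partial_v^2f_s$.
By Eq.~\ref{der}, the remaining drift of $f_s(\bh_i)$ is bounded in absolute value by
\[
Cw\sum_v\big(\nu_vq_v+\sqrt{q_v}\,|(Jr^v)_i|\big)b_i .
\]
The norm bound on $J$ gives $\av|Jr^v|\le C\sqrt{\nu_v}$ in every configuration. The average of the last display is therefore at most $CwL\Lambda$, and its time integral is at most $CwL^2$.

In the second case $\mu_i$ has drift $\lambda_ae^{\lambda_a(s-t)}\one\{\boldsymbol\Theta_i=\bi\}$, with the indicator replaced by its probability when $s<0$. Simultaneous jumps of $\mu_i$ and $\bh_i$ involve only $J_{ii}$. They add at most $Cw\av b\le CwL$ to the drift of $Y$.

\emph{Fluctuations.} An update at site $j$ that moves $\bz_j$ by $v$ changes $NY$ by
\[
O(1)+\big(J^{\mathsf T}(\mu\,\partial_vf_s)\big)_j+O\Big(\sqrt{q_v}\,\big[\av b+w|(J^{\mathsf T}b)_j|\big]\Big).
\]
Here we used the second identity in Eq.~\ref{ident} again. Other updates change $NY$ by $O(1)$. Square and sum against the rates. By Eq.~\ref{four} and the norm bound, the quadratic variation of $Y$ grows at rate at most $C(1+L^2\Lambda)/N$, and totals at most $CL^3/N$. Each jump of $Y$ is also at most $1/N+Cw\av b\le CwL$. Eq.~\ref{freed} now gives, outside probability $e^{-cL^2}$ and provided no stopping has occurred,
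\begin{equation}\label{Y}
Y_t=Y_{t-L^2}+\int_{t-L^2}^t\lambda_ae^{\lambda_a(s-t)}\av\big[\one\{\boldsymbol\Theta_i=\bi\}f_s(\bh_i)\big]ds+O(wL^3).
\end{equation}
The integral is absent when $\mu_i=1$.

By a union bound, Eq.~\ref{Y} holds simultaneously for dyadic $\varepsilon$ and for $t\in[-N,N^3]$, $y_l\in[-N,N]$ and $\Gamma_0$ in grids of mesh $N^{-10}$. This range of $y_l$ suffices because $|h_i|\le C_0\sqrt N$. Outside a negligible event, each cell of the time grid contains at most $L$ updates. Passing to other times therefore moves each input by at most $wL$.

\emph{Improvement.} Suppose that $\Delta\le\varepsilon$ on $[t-L^2-1,t]$ and $t<T_*$. Choose $\Gamma_0$ in the grid with $2\varrho^2I\preceq\Gamma_0-\Gamma(t)\preceq3\varrho^2I$. Since $\Sigma$ decreases, no stopping occurs. Take $\mu_i=1$. At the initial time $\omega=e^{-L^2}$, so $Y_{t-L^2}$ is the $\mathcal N(0,\Gamma_0)$ measure of $Q$, up to $O(1/N)$.

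At the final time, $f_t$ is the indicator of $Q$ smoothed on the scale $\varrho$. Up to $O(1/N)$, the indicator lies between two such functions whose corners are shifted by $\pm C\varrho\sqrt L$. The marginals of $\bg(t)$ have bounded densities. Hence
\[
\Delta(t)\le C\varrho\sqrt L+CwL^3\le\varepsilon/2 .
\]
Start with $\varepsilon=1$ at time $-N$ and repeat this $O(L)$ times. We obtain $\Delta\le wL^4$ on $[-N/2,T_*)$, which proves Eq.~\ref{ga}.

For Eq.~\ref{gb}, take $\varepsilon$ of order $wL^4$ and the second choice of $\mu_i$. Then $Y_{t-L^2}$ is negligible. The function averaged in the integral of Eq.~\ref{Y} is a mixture of indicators of rectangles. Its empirical mean is thus within $4\Delta(s)$ of its mean under $\bg(s)$. Moreover, $f_s(\bg(s))$ is the conditional probability, given $\bg(s)$, that $\bg(t)$ plus an independent $\mathcal N(0,\Gamma_0-\Gamma(t))$ vector lies in $Q$. Removing the smoothing as before gives Eq.~\ref{gb}.
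\end{proof}

The next two lemmas apply to each copy.

\subsection*{Balance and suppression of the drift}

\begin{lemma}\label{balance}
On $[0,T_*)$ the inputs $U,V$ are bounded, $m_E=X+\Ot(w)$, and
\begin{equation}\label{intV}
\int_0^tV\,ds=\Ot\big((1+t)(w+\gamma^{3/2})\big).
\end{equation}
On $[L^2/G,T_*)$, both $V$ and $U-\sqrt\alpha\,\Phi^{-1}(X)$ are $\Ot(w+\sqrt\gamma)$.
\end{lemma}

\begin{proof}
The update rule gives, with martingale parts $M_1,M_2$ of population averages,
\begin{align*}
dV&=-(\kappa-1)G(\av\Theta-X)\,dt-(\kappa+1)V\,dt+G\,dM_1,\\
d(U-V)&=G(\av\Theta^P-\tfrac12)\,dt-(U-V)\,dt+G\,dM_2 .
\end{align*}
By Lemma~\ref{gauss}, $\av\Theta=\Phi(U/\sqrt\alpha)+\Ot(w)$ and $\av\Theta^P=\Phi(V/\sqrt\alpha)+\Ot(w)$. Freeze $\alpha$ and $X$, and consider, in the fast time $Gt$, the system
\[
V'=-F_1(U),\qquad U'=-F_1(U)+F_2(V),
\]
where $F_1(U)=(\kappa-1)[\Phi(U/\sqrt\alpha)-X]$ and $F_2(V)=\Phi(V/\sqrt\alpha)-\frac12$. Its equilibrium is $V=0$, $U=U_*:=\sqrt\alpha\,\Phi^{-1}(X)$.

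The function $\int_{U_*}^UF_1+\int_0^VF_2$ has compact sublevel sets, and its derivative along solutions is $-F_1(U)^2$. By LaSalle's principle the equilibrium attracts every solution. The linearization has negative trace and positive determinant. Since $(\alpha,X)$ ranges over a compact set, there is a fixed fast time $t_0$ in which the flow halves the distance to equilibrium, throughout any prescribed ball.

Over a real time $t_0/G$, the parameters $\alpha,X$ change by $\Ot(1/G)$, and the martingale terms are $\Ot(\sqrt\gamma)$. By Gronwall's inequality, the true distance to $(0,U_*)$ is halved in this time, up to an error $\Ot(w+\sqrt\gamma)$. Initially $V=0$ and $U=O(\gamma)$. Iteration proves the assertions about $U$ and $V$.

It follows that $m_P=\frac12+O(1/G)$ and $2m_E-m_I=X+O(1/G)$. The difference $m_E-m_I$ starts at zero and has drift $-(m_E-m_I)$, so it is $\Ot(N^{-1/2})$. Hence $m_E=X+\Ot(w)$.

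Now integrate $dm_P=(\av\Theta^P-m_P)\,dt+dM_2$ over an interval of length at most one that lies after $L^2/G$. This gives $\int[\Phi(V/\sqrt\alpha)-\frac12]\,ds=\Ot(w)$. Since $\Phi(u)-\frac12=u/\sqrt{2\pi}+O(|u|^3)$, we obtain
\[
\int V/\sqrt\alpha\;ds=\Ot(w+\gamma^{3/2}).
\]
The function $\sqrt\alpha$ is uniformly Lipschitz, so integration by parts gives the same bound for $\int V\,ds$. The interval $[0,L^2/G]$ contributes $\Ot(w)$. Summation proves Eq.~\ref{intV}.
\end{proof}

By Eq.~\ref{X}, $X$ changes by $o(1)$ over any interval of length $L^2$ before $T_*$.

\subsection*{Size of the fluctuations}

Let $\phi_a=\av|\Theta_i-\sigma_i^a|$ be the fraction of neurons of type $a$ that would change if updated.

\begin{lemma}\label{variance}
The condition on $\av z^2$ does not trigger $T_*$. Uniformly on $[L,T_*)$,
\[
\alpha=d_1(X)+o(1),\qquad\phi_a=d_{\lambda_a}(X)+o(1)\quad(a=E,I,F).
\]
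\end{lemma}

\begin{proof}
We argue deterministically on the event where the preceding estimates hold. The correlation of $g(t)$ and $g(t-s)$ is $e^{-\chi_t(s)}$, where
\[
\chi_t(s)=s+\frac12\log\frac{\alpha(t)}{\alpha(t-s)}=\int_{t-s}^t\frac{\nu_{11}}{2\alpha}.
\]
By Eq.~\ref{emp}, $\frac13\le\partial_s\chi_t\le C$ for the relevant times. Eq.~\ref{gb} gives $\phi_a(t)=\PP(\theta(t)\ne\theta(t-S_a))+o(1)$.

Let $t\ge L^2/G$, and condition on $S_a=s\le L^2$. If $t-s\ge L^2/G$, Lemma~\ref{balance} shows that this probability is $\psi_{X(t)}(\chi_t(s))+o(1)$. If $t-s<0$, it is $\psi_{X(t)}(\infty)+o(1)$. The other values of $S_a$ have probability $o(1)$. Hence $\phi_E,\phi_I\ge c_1-o(1)$. We also have
\[
\dot\alpha=\phi_E+\phi_I-2\alpha,\qquad\alpha(0)=2x_0(1-x_0)+o(1)\ge c_1-o(1).
\]
Thus $\alpha\ge c_1-o(1)$ throughout, and Eq.~\ref{emp} proves the first assertion.

Take any $t_N\in[L,T_*)$. Along a subsequence, $X(t_N+\cdot)$ tends to a constant $x$. Also $\alpha(t_N+\cdot)$ tends locally uniformly on $(-\infty,0]$ to a solution of
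\begin{equation}\label{ancient}
\dot\alpha=2\int_0^\infty e^{-s}\psi_x(\chi_t(s))\,ds-2\alpha,\qquad c\le\alpha\le C,\quad\tfrac13\le\partial_s\chi_t\le C .
\end{equation}
It suffices to show that every such solution equals $d_1(x)$, because then $\chi_t(s)=s$. Put $\zeta=\frac12\log(\alpha/d_1(x))$. Integration by parts turns Eq.~\ref{ancient} into
\[
\dot\zeta(t)=\int_0^\infty e^{-\zeta(t)-\zeta(t-s)}\,\pi_t(ds)-1,\qquad
\pi_t(ds)=\frac{e^{-\chi_t(s)}\,d_s\psi_x(\chi_t(s))}{d_1(x)} .
\]
Here $\pi_t$ is a probability measure that gives positive mass to every interval.

The solutions of Eq.~\ref{ancient} form a compact set, invariant under backward shifts. The largest value $R$ of $|\zeta|$ among them is therefore attained by some solution at time zero. Suppose $\zeta(0)=R>0$. Then $\zeta(0)+\zeta(-s)\ge0$ for all $s$, strictly for small $s$. Hence $\dot\zeta(0)<0$, so $\zeta>R$ just before zero, a contradiction. The case $\zeta(0)=-R<0$ is the same with the inequalities reversed. Thus $R=0$.
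\end{proof}

\subsection*{Proof: diffusion and single-neuron statistics}

\begin{proof}[Proof of Theorem~\ref{diff}]
By Lemmas~\ref{balance} and \ref{variance}, $T_*>T+L$ outside a negligible event. Eqs.~\ref{X} and \ref{intV} give the expansion of $m_E$. The jumps of $M$ are $O(1/N)$, and
\[
\frac{d\langle M\rangle}{dt}=\frac{4\kappa^2\phi_E+\kappa^2\phi_I+\kappa\phi_F}{(\kappa-1)^2N}.
\]
Lemma~\ref{variance} identifies this rate. If $G=wK$, then $\gamma\le w$ and the error in the expansion is $\Ot(w+t/K)$. Doob's inequality completes (i).

Under Eq.~\ref{tight}, the error at times $O(N)$ is $\Ot(w+w/\gamma+\sqrt\gamma)=o(1)$. The martingales $M(Nt)$ have vanishing jumps and uniformly Lipschitz brackets. They are therefore tight, with continuous limits. While it remains in the interior of $\mathcal I'$, any limit $x_t$ of $x_0+M(Nt)$ is a martingale with bracket $\int2D(x_s)\,ds$. Since $D$ is smooth and positive on $\mathcal I'$, this stopped martingale problem has a unique solution \cite{ek}. The exit time from $\mathcal I$ is almost surely a continuous functional of that solution. This proves (ii).
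\end{proof}

\begin{proof}[Proof of Theorem~\ref{single}]
By Eq.~\ref{gb} and Lemmas~\ref{balance} and \ref{variance}, the empirical law of $(h_i,\sigma_i^E)(t)$ approaches the stated stationary law. The chosen sites are asymptotically independent samples from it.

After time $t$, each $h_i$ has drift $-h_i$ and jumps at most $w$. The brackets of the martingale parts grow at rates $(J\operatorname{diag}(r)J^{\mathsf T})_{il}$, where $r_j\le2$ is the jump rate of $z_j$. By Eq.~\ref{ident}, the diagonal entries differ from $\nu_{11}=2d_1(x)+o(1)$ by $O(w)$ on average. The matrix has bounded norm, so its off-diagonal entries have mean square $O(1/N)$.

The martingale central limit theorem \cite[Theorem 7.1.4]{ek} now gives independent Brownian motions at the chosen sites. They are independent of the update times at these sites, because Brownian motions and Poisson processes in a common filtration are independent. Finally, $U=\sqrt{d_1(x)}\,\Phi^{-1}(x)+o(1)$ on bounded intervals after $t$. The limiting input is almost surely not at threshold at an update time, so the neuron states converge as well.
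\end{proof}

\subsection*{Proof: one flip gives an independent diffusion}

Assume Eq.~\ref{tight}, and write $\delta$ for a difference between the copies. Let
\[
y=\operatorname{Var}(g-\tilde g),\qquad\text{so that}\qquad\dot y=\nu_\delta-2y,\quad\nu_\delta=\sum_v\nu_v(v_1-v_2)^2 .
\]
The expansion in Theorem~\ref{diff}(i) holds for both copies. With probability tending to one, $X$ and $\tilde X$ therefore remain $x_0+o(1)$ up to time $2G=o(N)$, and $T_*>2G$. In the counting arguments below we also stop if one of the preceding estimates fails. This has vanishing probability.

\subsubsection*{Spread of the first flip}

Put $y_*=\gamma^2/L^4$, and let $t_*$ be the first time that $y\ge y_*$. We claim that $t_*\le G$ with probability tending to one.

Let $B$ and $B_P$ count the sites with $\Theta_i\ne\tilde\Theta_i$ and $\Theta_i^P\ne\tilde\Theta_i^P$. Both $\delta U$ and $\delta V$ are integer multiples of $\gamma$. Before $t_*$ we have $|\sqrt\alpha-\sqrt{\tilde\alpha}|\le\sqrt y\le\gamma/L^2$. Also, $g$ and $\tilde g$ lie on opposite sides of a given bounded level with probability $O(\sqrt y)$. Since $\Ot(w)=o(\gamma/L^2)$, Eq.~\ref{ga} gives
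\begin{equation}\label{B}
B\ge cG\quad\text{if }\delta U\ne0,\qquad B\le CG/L^2\quad\text{if }\delta U=0 .
\end{equation}
The same holds for $B_P$ and $\delta V$.

Let $n$ be the number of neurons that differ between the copies. Call an update an \emph{event} if it changes $\delta\sigma$, and a \emph{birth} if it increases $n$. Call a state \emph{quiet} if $\delta U=\delta V=0$. Every event changes $\delta U$. Suppose that $1\le n\le G/L$ and $t<t_*$.

In a quiet state, events occur at rate at least one. Indeed, if $\delta z_j\ne0$, then one of $\delta\sigma_j^E,\delta\sigma_j^I$ differs from $\delta\Theta_j$. If $\delta z=0$, all inputs agree, and any update of a differing neuron is an event.

In a state that is not quiet, $B+B_P\ge cG$, while events other than births have rate at most $\kappa n$. An $E$ birth changes $\delta V$ by $\pm2\gamma$, and an $I$ birth changes it by $\pm\gamma$. One of these two types therefore cannot produce a quiet state, and its births have rate at least $B-n$. If $\delta V\ne0$, the $P$ births cannot produce a quiet state either, and they have rate at least $B_P-n$. If $\delta V=0$, then $B_P\le B$ by Eq.~\ref{B}. So the next event is a birth leading to a state that is not quiet with probability at least some $c_2\in(0,1)$. It fails to be a birth with probability $O(n/G)$.

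It follows that
\[
n+(1+c_2/2)\,\one\{\text{not quiet}\}
\]
increases by at least $c_2/4$ in conditional expectation at each event. Stop when $n\ge G/(2L)$, when $n=0$, or at $t_*$. By optional stopping, the expected number of events is $O(G/L)$, and so is the expected time. A state with $n=1$ is not quiet, so each event leads to $n=0$ with probability $O(1/G)$. Extinction therefore has probability $O(1/L)$. With probability tending to one, either $t_*$ occurs or $n$ reaches $G/(2L)$ by time $G/2$.

In the latter case consider the next $\lfloor G/(4L)\rfloor$ events, during which $G/(4L)\le n\le G/L$. Before $t_*$ they occur at rate at least $cG/L$. In quiet states this is because at least $n-3B-B_P$ differing neurons would come to agree if updated. These events thus take a bounded total time, with probability tending to one.

At least every second waiting period has $\delta U\ne0$. The total update rate is $O(N)$, so with probability tending to one these periods last at least $c\gamma/L$ altogether. During them $\nu_\delta\ge(B-n)/N\ge c\gamma$. If $t_*$ had not occurred, we would end with $y\ge c\gamma^2/L>y_*$, which is impossible. This proves the claim.

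\subsubsection*{Growth to a finite distance}

We next show that, before $T_*$,
\begin{equation}\label{grow}
y(t)\ge y_*\quad\Longrightarrow\quad y(t+3)\ge c\sqrt{y(t)} .
\end{equation}
Since $\dot y\ge-2y$ and $y$ is bounded, we may assume that $y$ stays below a small constant on $[t,t+3]$.

At a time $s\in[t,t+1]$, write $g-\tilde g=ag+\xi$ with $\xi$ independent of $g$. Since $\delta z$ is integer valued, $|\av z\,\delta z|\le\av(\delta z)^2$. Eq.~\ref{emp} then gives $|a|\le Cy+\Ot(N^{-1/2})$. As $y\ge cy_*\ge N^{\eta-1}$, it follows that $y/2\le\operatorname{Var}\xi\le y$.

The event $|(1-a)g+\tilde U|\le\sqrt y$ has probability at least $c\sqrt y$. Given such a $g$, the value of $\theta$ is fixed. Meanwhile $\tilde\theta$ takes each of its two values, with $|\xi|\le2\sqrt y$, with probability at least $c$. Therefore
\[
\PP\big(\theta(s)\ne\tilde\theta(s),\ |\bg(s)|\le C\big)\ge c\sqrt{y(t)} .
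\]
For $s'\in[t+2,t+3]$, the increment $\bg(s')-e^{s-s'}\bg(s)$ is independent of $\bg(s)$. Its coordinates have variances at least $c$, and their difference has small variance. Hence $\theta(s')=\tilde\theta(s')=1$ with conditional probability at least $c$.

By Eq.~\ref{gb}, a fraction at least $c\sqrt{y(t)}-\Ot(w)$ of the sites has $\sigma^E\ne\tilde\sigma^E$ and $\Theta=\tilde\Theta=1$ at time $s'$. Since $\Ot(w)=o(\sqrt{y_*})$, we get $\nu_\delta(s')\ge c\sqrt{y(t)}$. This proves Eq.~\ref{grow}. Iterating it gives $y\ge c$ on $[t_*+L,T_*)$.

Let $\rho=\Gamma_{12}/\sqrt{\alpha\tilde\alpha}$. From $z\tilde z\le\min(z^2,\tilde z^2)$ we have $\Gamma_{12}\le\min(\alpha,\tilde\alpha)+o(1)$. Thus $\rho\to1$ would force $\alpha/\tilde\alpha\to1$ and then $y\to0$. Consequently, for some $c_3\in(0,\frac12)$,
\begin{equation}\label{gap}
\rho\le1-c_3\qquad\text{on }[t_*+L,T_*).
\end{equation}

\subsubsection*{Loss of correlation}

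Take a subsequential limit on $(-\infty,0]$ around times $t_N\in[L,T_*)$, as in Lemma~\ref{variance}. The activities tend to constants $x,\tilde x$, and the variances to $d_1(x),d_1(\tilde x)$. Let $a_k$ and $\tilde a_k$ be the coefficients of $\one\{\,\cdot>-\Phi^{-1}(x)\}$ and $\one\{\,\cdot>-\Phi^{-1}(\tilde x)\}$ in the orthonormal Hermite basis. Eq.~\ref{gb} and Mehler's formula give, in the limit,
\[
\nu_{12}(t)=2\sum_{k\ge1}a_k\tilde a_k\Big[\rho(t)^k+\int_0^\infty e^{-s}(1-2e^{-ks})\,\rho(t-s)^k\,ds\Big].
\]
Substitution in the definition of $\Gamma$ yields
\[
\Gamma_{12}(t)=\sum_{k\ge1}a_k\tilde a_k\int_0^\infty H_k(r)\,\rho(t-r)^k\,dr,\qquad
H_k(r)=2e^{-2r}\Big[e^r-2\int_0^re^{-(k-1)s}ds\Big].
\]
These kernels are positive because $e^r>2r$. Their integrals are $2k/(k+1)$. Mehler's formula also gives $d_1(x)=\sum_{k\ge1}a_k^2\,2k/(k+1)$. Writing $\hat H_k$ for the kernels normalized to mass one, we obtain
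\[
\rho(t)=\sum_{k\ge1}\beta_k\int_0^\infty\hat H_k(r)\,\rho(t-r)^k\,dr,\qquad
\beta_k=\frac{2k}{k+1}\,\frac{a_k\tilde a_k}{\sqrt{d_1(x)d_1(\tilde x)}} .
\]
By Cauchy--Schwarz, $\sum_k|\beta_k|\le1$. Also $0<\beta_1<1$, since the indicators are increasing and not affine. This has two consequences.
\begin{itemize}
\item[(a)] If $R=\sup|\rho|<1$, then $R\le\beta_1R+(1-\beta_1)R^2$, and so $\rho\equiv0$.
\item[(b)] If $x=\tilde x$ and $\rho\ge-\frac12$, then all $\beta_k\ge0$, and $\rho(0)\ge-\beta_1/2-(1-\beta_1)/8>-\frac12$.
\end{itemize}

Return to finite $N$. The function $\rho$ is uniformly Lipschitz, and equals one at time $L$. Up to time $t_*+2L$ we have $X-\tilde X=o(1)$. A first visit of $\rho$ to $-\frac12$ in this period would contradict (b) in the limit. Together with Eq.~\ref{gap}, this gives $|\rho|\le1-c_3$ on $[t_*+L,t_*+2L]$.

A first later visit of $|\rho|$ to $1-c_3/2$ would contradict (a) in the limit. So there is no such visit, and a second use of (a) shows that $\rho=o(1)$ uniformly on $[t_*+2L,T_*)$.

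Finally, $N\,d\langle M,\tilde M\rangle/dt$ is a fixed linear combination of the quantities
\[
\av\big[(\Theta_i-\sigma_i^a)(\tilde\Theta_i-\tilde\sigma_i^a)\big],\qquad a=E,I,F .
\]
By Eq.~\ref{gb}, each is asymptotic to the mean of $[\theta(t)-\theta(t-S_a)][\tilde\theta(t)-\tilde\theta(t-S_a)]$. In any limit taken after time $t_*+2L$, the two factors are independent and centered given $S_a$. Hence $\langle M,\tilde M\rangle=o(1)$ at times $O(N)$ before $T_*$.

As in the proof of Theorem~\ref{diff}(ii), every limit of the rescaled pair therefore solves the stopped martingale problem with generator $D(x)\partial_x^2+D(\tilde x)\partial_{\tilde x}^2$. Its unique solution is a pair of independent solutions of Eq.~\ref{sde}, stopped when either leaves $\mathcal I$. This proves Theorem~\ref{chaos}. \qed

\end{document}
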